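\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\mrt}{mrt}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\ag}{ag}
\newcommand{\R}{\mathrm{R}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\indented}[2]{\par\medskip{\leftskip=11pt\noindent\emph{#1.} #2\par}}

\title{Unavoidable Subnetworks and Hierarchical Clustering\\ of Asymmetric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what can be gained by discarding nodes from a network whose directed dissimilarities satisfy the triangle inequality. Every finite pattern is classified by the number of nodes, out of $n$, that can always be kept while avoiding it. Explicit inequalities separate three regimes, in which this number is $O(\log n)$, lies between $2^{(\log n)^{c}}$ and $2^{(\log n)^{1-c}}$, or is at least $n^c$. The middle regime contains no symmetric pattern. The main construction takes any pattern whose diameter does not exceed its shortest round trip and places an exact copy of it in every subnetwork above a subpolynomial size. As a consequence, the classification determines how far the reciprocal and nonreciprocal bounds on admissible hierarchical clustering methods can be tightened on subnetworks. A stable admissible method agrees with reciprocal clustering, up to a constant factor, on subnetworks of polynomial size if and only if it does so on these patterns.
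\end{abstract}

\section{Introduction}\label{sec_intro}

What axioms can say about hierarchical clustering depends on whether the data is symmetric. For finite metric spaces, a few natural requirements single out single linkage \citep{CM10}. For networks with directed dissimilarities, \citet{CMRS} showed that the axioms of value and transformation leave a range of \emph{admissible} methods, with nonreciprocal clustering at its lower end and reciprocal clustering at its upper end. Later work constructed intermediate methods \citep{CMRSb} and selected among them by adding properties such as stability \citep{CMS21}. Since both ends of the range are admissible, the bounds cannot be improved as they stand. One can still hope that the disagreement between methods is caused by part of the data, and that it mostly disappears on a large, well chosen subnetwork.

For symmetric data, hopes of this kind are the subject of metric Ramsey theory \citep{BFM86,MN07,NT12}. Its central result, due to \citet{BLMN05}, is a phase transition. Every metric space with $n$ points has a subset of size $n^{c}$ that is an ultrametric up to any fixed distortion greater than two, whereas below two only subsets of logarithmic size can be guaranteed. Thus the triangle inequality alone makes a polynomially large part of any symmetric data set nearly a dendrogram.

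For directed data, the closest earlier work concerns sets of nodes that contain no loop. The region growing method of \citet{Seymour95} finds large sets of this kind in digraphs without short loops. Harutyunyan and McDiarmid conjectured, in the spirit of \citet{EH89}, that excluding one fixed digraph from an oriented graph guarantees an acyclic set of polynomial size \citep[see][]{HLNT19}. \citet{Hajebi26} recently disproved this for the directed triangle. That counterexample guarantees some loop in every large subset. Comparing general clustering methods requires more, since two methods may differ only on a particular configuration of dissimilarities. We need to know exactly which configurations can be removed by discarding nodes.

We answer this question for all finite patterns in networks that satisfy the triangle inequality. After the preliminaries in Section~\ref{sec_prelim}, Section~\ref{sec_round} introduces two classes of patterns. A pattern is \emph{round} if no dissimilarity exceeds the shortest round trip between two of its nodes. It is \emph{free} if, for some ordering of its nodes, its pairs can be rearranged at will without violating the triangle inequality. The classification is stated in Section~\ref{sec_unavoidable} and reads as follows.

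\indented{(R1) Free patterns}{There are networks in which every subnetwork with more than $O(\log n)$ nodes contains the pattern.}
\indented{(R2) Round patterns that are not free}{The pattern can always be avoided while keeping $2^{(\log n)^{c}}$ nodes, but there are networks in which every subnetwork with $2^{(\log n)^{1-c}}$ nodes contains an exact copy of it.}
\indented{(R3) All other patterns}{The pattern can always be avoided, at all scales at once, while keeping $n^{c}$ nodes.}

\medskip\noindent Symmetric round patterns are free, so regime (R2) is an effect of asymmetry. The main difficulty lies in constructing the networks in (R2), where all the dissimilarities of an arbitrary round pattern must be reproduced inside every large subset without any shortcut appearing elsewhere (Section~\ref{sec_construction}).

Section~\ref{sec_agreement} returns to clustering. We show that round networks decide which stable admissible methods can be reconciled with reciprocal clustering on subnetworks of polynomial size. Nonreciprocal clustering cannot: the number of nodes on which the whole admissible range can always be narrowed to a large constant factor $D$ is $2^{(\log n)^{1-\Theta(1/D)}}$. Section~\ref{sec_conclusions} concludes, and the longer proofs are collected in the Appendix (Section~\ref{sec_appendix}).

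\section{Preliminaries}\label{sec_prelim}

A \emph{network} $(X,A_X)$ consists of a finite set of nodes and a function $A_X:X\times X\to\mathbb{R}_+$ that vanishes exactly on the diagonal. It is \emph{quasi-metric} if $A_X(x,x'')\le A_X(x,x')+A_X(x',x'')$ for all $x,x',x''$. A subset $Y\subseteq X$ with the restricted dissimilarities is a \emph{subnetwork}. Logarithms are in base two.

The \emph{round trip} between two nodes is $\rho(x,x'):=A_X(x,x')+A_X(x',x)$. In a quasi-metric network, $\rho$ is a metric. The separation, the diameter, and the \emph{minimum round trip} of a network with at least two nodes are
\[
 \sep(X):=\min_{x\ne x'}A_X(x,x'),\qquad \diam(X):=\max_{x,x'}A_X(x,x'),\qquad \mrt(X):=\min_{x\ne x'}\rho(x,x').
\]
A \emph{chain} is a sequence of nodes, and a \emph{loop} is a nonconstant chain that ends where it starts. The \emph{cost} of a chain is the largest dissimilarity from one of its nodes to the next. In a quasi-metric network, the dissimilarities along any loop add up to at least $\mrt(X)$.

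A \emph{pattern} is a quasi-metric network $(W,A_W)$ with at least two nodes. An \emph{$\epsilon$-copy} of $W$ in $X$ is the image of a map $\phi:W\to X$ such that, for some scale $t>0$,
\[
 t\,A_W(p,q)\le A_X(\phi(p),\phi(q))\le(1+\epsilon)\,t\,A_W(p,q)\qquad\text{for all }p,q\in W.
\]
The copy is \emph{exact} if $\epsilon=0$ and $t=1$. The \emph{avoidance number} $\av_\epsilon(W,n)$ is the largest $s$ such that every quasi-metric network with $n$ nodes has a subnetwork with $s$ nodes and no $\epsilon$-copy of $W$.

\subsection{Admissible methods}

A hierarchical clustering method $\cH$ assigns to every network an ultrametric $u_X$ on its nodes, or equivalently a dendrogram. A map $\phi:X\to Y$ is \emph{dissimilarity reducing} if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$. Following \citet{CMRS}, a method is \emph{admissible} if it satisfies two axioms.

\indented{(A1) Axiom of Value}{The two nodes of a network with dissimilarities $\alpha$ and $\beta$ are at ultrametric distance $\max(\alpha,\beta)$.}
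\indented{(A2) Axiom of Transformation}{Every dissimilarity-reducing map $\phi:X\to Y$ satisfies $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.}

\medskip\noindent The reciprocal ultrametric $u^\R_X(x,x')$ is the least cost of a chain from $x$ to $x'$ after each dissimilarity is replaced by the larger of its two directions. For $x\neq x'$, the nonreciprocal ultrametric $u^\NR_X(x,x')$ is the least cost of a loop through both nodes. Both methods are admissible, and every admissible method satisfies \citep[Theorem 4]{CMRS}
\begin{equation}\label{eqn_range}
 u^\NR_X\le u_X\le u^\R_X .
\end{equation}
We call a method \emph{stable} if there is a constant $C\ge1$ such that changing every dissimilarity of a network by at most $\delta$ changes every output value by at most $C\delta$.

\section{Round and free networks}\label{sec_round}

Two classes of patterns govern the results of this paper. Given a linear order on the nodes of a network, call $A_W(p,q)$ a \emph{forward} dissimilarity if $p<q$ and a \emph{backward} one if $p>q$. Denote by $\alpha\le\alpha'$ the smallest and largest forward dissimilarities, and by $\beta\le\beta'$ the smallest and largest backward ones.

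\begin{definition}\label{def_round}
A pattern $W$ is \emph{round} if $\diam(W)\le\mrt(W)$. It is \emph{free} if its nodes can be ordered so that
\begin{equation}\label{eqn_free}
 \alpha'\le2\alpha,\qquad \beta'\le2\beta,\qquad \alpha'\le\alpha+\beta,\qquad \beta'\le\alpha+\beta .
\end{equation}
\end{definition}

The conditions in \eqref{eqn_free} say that every ordered network with forward dissimilarities in $[\alpha,\alpha']$ and backward dissimilarities in $[\beta,\beta']$ is quasi-metric. Free patterns are round because $\mrt(W)\ge\alpha+\beta$. For symmetric patterns both conditions reduce to $\diam(W)\le2\sep(W)$.

Three nodes suffice to separate the classes. If one dissimilarity equals $1$ and the other five equal $2$, the pattern is free. If the other five equal $3$, it is round but not free. If two nodes are at dissimilarity $1$ in both directions and the other four values equal $3$, it is not round.

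Round networks can be far from uniform. The \emph{directed cycle} $\mathbb{Z}_g$, with dissimilarities $(q-p)\bmod g$, is round and has diameter $g-1$. More generally, take any digraph with positive arc lengths in which every loop has length at least $\Delta$. Its shortest path distances, truncated at $\Delta$, form a round network.

\section{Unavoidable subnetworks}\label{sec_unavoidable}

The two conditions in Definition~\ref{def_round} determine how the avoidance number of a pattern grows.

\begin{theorem}\label{theo_trichotomy}
For every pattern $W$ there are constants $\epsilon_0,c,C>0$ such that the following holds for all $0\le\epsilon\le\epsilon_0$ and all sufficiently large $n$.
\begin{itemize}
\item[(i)] If $W$ is free, then $\av_\epsilon(W,n)\le C\log n$.
\item[(ii)] If $W$ is round but not free, then $2^{(\log n)^{c}}\le\av_\epsilon(W,n)\le2^{(\log n)^{1-c}}$.
\item[(iii)] If $W$ is not round, then $\av_\epsilon(W,n)\ge n^{c}$.
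\end{itemize}
\end{theorem}

In particular, a pattern can be avoided at polynomial size if and only if it is not round. When both the pattern and the host are symmetric, only cases (i) and (iii) occur, and they follow from the work of \citet{BLMN05}. The upper bound in (ii) comes from the following stronger statement.

\begin{theorem}\label{theo_unavoidable}
Let $W$ be a round pattern of diameter $\Delta$, and let $k\ge1$ be an integer with $(k+1)\sep(W)\ge\Delta$. For all sufficiently large $n$ there is a quasi-metric network $X$ with $n$ nodes and $\diam(X)\le\Delta\le\mrt(X)$ in which every subnetwork with at least
\[
 2^{(\log n)^{1-1/(25k)}}
\]
nodes contains an exact copy of $W$.
\end{theorem}

Theorem~\ref{theo_unavoidable} restricts every possible asymmetric version of the metric Ramsey theorem. Take any class of networks closed under passing to subnetworks, and suppose that every quasi-metric network has a subnetwork of polynomial size within distortion $D$ of the class. Then all round networks must already be within distortion $D$ of the class.

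\subsection{Tagged tree networks}\label{sec_construction}

We now construct the networks of Theorem~\ref{theo_unavoidable}. Fix $W$, $\Delta$, and $k$, and let $a$ be a large integer. Let $T$ be the vertex set of the complete $a$-ary tree of height $k$, with leaves at height zero. Write $m:=|T|$, and denote by $\ch(v)$ the set of children of $v$.

A node $x$ of the network is a word that assigns $m^7$ bits to each leaf. Hence the node set is $X=\{0,1\}^M$ with $M:=a^km^7$. For $v\in T$ we write $x_v$ for the subword on the leaves below $v$ and $M_v$ for its length. The \emph{label} of a pair $(x,y)$ at an internal vertex $v$ is the set of children at which the two words agree,
\[
 E_v(x,y):=\{v'\in\ch(v):x_{v'}=y_{v'}\}.
\]
Put $Q:=k+2$ and $b:=m^4$. Let $\Lambda$ be the group $\mathbb{Z}_Q^{W}$, with standard generators $e_p$ for $p\in W$. For every internal vertex $v$ and every $E\subseteq\ch(v)$ we fix a \emph{tag function}
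\[
 h_{v,E}:\{0,1\}^{M_v}\to\Lambda^b .
\]
For distinct $p,q\in W$, a pair $(x,y)$ of distinct words is a \emph{link of type $(p,q)$} if the following holds at every internal vertex $v$ with $x_v\ne y_v$: for the label $E=E_v(x,y)$,
\begin{equation}\label{eqn_link}
 h_{v,E}(y_v)-h_{v,E}(x_v)\ \text{ equals }\ e_q-e_p\ \text{ in all but fewer than $b/Q$ of its $b$ coordinates.}
\end{equation}
Such a link has length $A_W(p,q)$. A \emph{walk} is a sequence of consecutive links, and its length is the sum of their lengths. We define $A_X(x,y)$ as the least length of a walk from $x$ to $y$, truncated at $\Delta$. This is a quasi-metric with $\diam(X)\le\Delta$.

Every level of the tree forces a shortcut to use one more link. This gives the following result, whatever the tag functions are.

\begin{proposition}\label{prop_isometry}
We have $\mrt(X)\ge\Delta$, and $A_X(x,y)=A_W(p,q)$ for every link $(x,y)$ of type $(p,q)$.
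\end{proposition}

\begin{proof}
A walk of length less than $\Delta$ has at most $k$ links. Say that a link \emph{changes} $v$ if its ends have different subwords at $v$. We prove two statements by induction on the height $j$ of $v$.
\begin{itemize}
\item[(a)] If the ends of a walk of length less than $\Delta$ agree at $v$, then $v$ is changed by none of its links or by at least $j+2$ of them.
\item[(b)] If $(x,y)$ is a link of type $(p,q)$ with $x_v\ne y_v$, then in every walk from $x$ to $y$ of length less than $A_W(p,q)$ at least $j+1$ links change $v$.
\end{itemize}
Both are clear for $j=0$. Let $j\ge1$, and let $(p_1,q_1),\dots,(p_l,q_l)$ be the types of the links that change $v$. Only these links can change a child of $v$.

For (a), suppose that $1\le l\le j+1$. By induction, each child is changed by none of the $l$ links or by all of them. So they all have the same label $E$ at $v$. The increments of $h_{v,E}$ along the walk add up to zero, and they vanish on the other links. Since $l<Q$, some coordinate is exceptional in \eqref{eqn_link} for none of the $l$ links. In that coordinate we read $\sum_i(e_{q_i}-e_{p_i})=0$ modulo $Q$. The entries of this sum have absolute value at most $k$, so the identity holds over the integers. The arcs $(p_i,q_i)$ therefore contain a loop of $W$, and the walk has length at least $\mrt(W)\ge\Delta$. This is a contradiction.

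For (b), suppose that $l\le j$. A child at which $x$ and $y$ agree is changed by no link, by (a). Every other child is changed by all $l$ links, by induction. So these links have the same label at $v$ as $(x,y)$. Since $l+1<Q$, some coordinate is exceptional for none of these $l+1$ links. It gives $\sum_i(e_{q_i}-e_{p_i})=e_q-e_p$ modulo $Q$, and hence over the integers. The arcs $(p_i,q_i)$ then contain a chain from $p$ to $q$. By the triangle inequality in $W$, the walk has length at least $A_W(p,q)$, again a contradiction.

Every link changes the root, which has height $k$. Thus (a) excludes nonempty closed walks of length less than $\Delta$, and (b) excludes walks shorter than a link with the same ends.
\end{proof}

It remains to find links inside every large set. A large set can make any given tag function constant. However, it realizes too many labels to do so for all of them.

\begin{proposition}\label{prop_links}
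For all sufficiently large $a$ the tag functions can be chosen so that every $S\subseteq X$ with $\log|S|\ge15k\,a^{-1/3}M$ contains words $x^p$, $p\in W$, for which $(x^p,x^q)$ is a link of type $(p,q)$ whenever $p\ne q$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theo_unavoidable}]
Take $a=\lceil(\log n)^{1/(8k)}\rceil$. Since $a^k\le m\le2a^k$, we have $\log n\le M=O(\log n)$. Hence $15ka^{-1/3}M=O\big((\log n)^{1-1/(24k)}\big)$. By Propositions~\ref{prop_isometry} and~\ref{prop_links}, any subnetwork of the tagged tree network with $n$ nodes has the stated properties.
\end{proof}

\section{Agreement of admissible methods}\label{sec_agreement}

We now ask how far \eqref{eqn_range} can be tightened by discarding nodes. For an admissible method $\cH$ and a tolerance $D\ge1$, the \emph{agreement number} $\ag_D(\cH,n)$ is the largest $s$ such that every quasi-metric network with $n$ nodes has a subnetwork $Y$ with at least $s$ nodes on which $u^\R_Y\le D\,u_Y$. Here both methods are applied to $Y$ itself. Define also the \emph{round gap}
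\[
 \Gamma(\cH):=\sup\big\{u^\R_W(p,q)/u_W(p,q)\ :\ W\text{ is round},\ p\ne q\big\}\in[1,\infty].
\]
Up to an absolute factor, the round gap is the tolerance at which the agreement number becomes polynomial.

\begin{theorem}\label{theo_agreement}
Let $\cH$ be admissible and $D\geq 1$. There is $c>0$ such that, for all sufficiently large $n$:
\begin{itemize}
\item[(i)] if $D<\Gamma(\cH)/2$, then $\ag_D(\cH,n)\le2^{(\log n)^{1-c}}$;
\item[(ii)] if $\cH$ is stable and $D\ge32\,\Gamma(\cH)$, then $\ag_D(\cH,n)\ge n^{c}$.
\end{itemize}
\end{theorem}

Part (ii) applies to methods that are arbitrarily far from reciprocal clustering on whole networks. For example, at each resolution $\delta$ take the finest partition in which no two blocks are joined in both directions by dissimilarities of at most $\delta$. The defining property is preserved by common refinements and by preimages under dissimilarity-reducing maps, and the resulting method is admissible and stable with $C=1$. On a round network it merges nothing below half the diameter, so its round gap is at most $2$. Now take two undirected paths with $l$ unit edges each, join the end of each to the start of the other by a unit arc, and use shortest path distances. This method merges the two paths at resolution $1$, while reciprocal clustering does so only above $l$. By Theorem~\ref{theo_agreement}, such disagreements can always be brought down to a constant factor on a polynomially large subnetwork.

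For nonreciprocal clustering the round gap is infinite, as directed cycles show. By \eqref{eqn_range}, its agreement number counts the nodes on which \emph{all} admissible methods agree within the factor $D$.

\begin{corollary}\label{cor_extremes}
For every $D>4$ and all sufficiently large $n$,
\[
 2^{(\log n)^{1-1/(\lceil D/2\rceil-1)}}\ \le\ \ag_D(\cH^\NR,n)\ \le\ 2^{(\log n)^{1-1/(50D)}}.
\]
\end{corollary}

Hence the uniqueness that holds on symmetric networks can be approximately recovered on $2^{(\log n)^{1-\Theta(1/D)}}$ nodes of any quasi-metric network, and in general on no more.

\section{Conclusions}\label{sec_conclusions}

We classified finite quasi-metric patterns by the size of the subnetworks that avoid them. Patterns whose diameter exceeds their minimum round trip can be avoided at polynomial size, and no others can. Among the remaining patterns, the free ones are forced at logarithmic size, and the rest form an intermediate regime with no symmetric counterpart. Tagged tree networks force these intermediate patterns exactly. For hierarchical clustering, a large disagreement with reciprocal clustering on a round network cannot be removed on subnetworks of polynomial size, and for stable methods this is the only obstruction. We did not determine the exact exponents of $\log n$ in the intermediate regime, nor the constant hidden in $\Theta(1/D)$.

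\section{Appendix: Proofs}\label{sec_appendix}

\noindent\textbf{Proof of Proposition~\ref{prop_links}.}
The plan is to fix the subwords at a set $P\subseteq T$ so that the tags selected by $P$ at all other vertices remain nearly uniform. Fixing coordinates until the others are well spread is a device familiar from \citet{GLMWZ16} and \citet{ALWZ21}. The new difficulty is that the tags in question depend on $P$. Throughout, $k$ and $W$ are fixed and $a$ is large, so $m$ and $M$ are polynomial in $a$. Put $L:=b\log|\Lambda|=O(m^4)$.

Let $S\subseteq X$ be nonempty. For maps $F,F'$ defined on $X$ and for $x\in S$, write
\[
 g_x(F):=\log\frac{|S|}{|\{y\in S:F(y)=F(x)\}|},\qquad g_x(F\mid F'):=g_x(F,F')-g_x(F')\ge0 .
\]
The sets in the denominator are the \emph{fibers} of $F$. A vertex $v$ stands for the map $x\mapsto x_v$, and a set $P\subseteq T$ stands for $x\mapsto(x_v)_{v\in P}$. Let $x$ be uniform in $S$. If $F$ takes at most $K$ values, then $2^{g_x(F\mid F')}$ has mean at most $K$. Also, $2^{g_x(F\mid F',F'')-g_x(F\mid F')}$ has mean at most $\sum_{f,f',f''}\Pr(f',f'')\Pr(f\mid f')=1$. By Markov's inequality, each of the bounds
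\begin{equation}\label{eqn_markov}
 g_x(F\mid F')\le\log K+3m,\qquad g_x(F\mid F',F'')\le g_x(F\mid F')+3m
\end{equation}
fails with probability at most $2^{-3m}$.

Order the internal vertices arbitrarily. For $P\subseteq T$ and an internal vertex $v\notin P$, let $h^P_v(x):=h_{v,P\cap\ch(v)}(x_v)$. Let $H^P$ be the tuple of all these maps, and let $H^P_v$ be the tuple of those that precede $h^P_v$. For $Z\subseteq T$, say that $P$ is \emph{poor} for $(x,v,Z)$ if $v\notin P$ and
\[
 g_x(h^P_v\mid Z,H^P_v)<L-4m .
\]
Denote by $\mathcal{E}(x,v,Z)$ the set of labels $P\cap\ch(v)$ of the poor sets $P$.

\begin{lemma}\label{lemma_tags}
The tag functions can be chosen so that, for every $S$, every internal vertex $v$, and every $Z\subseteq T$, at most a fraction $2^{-2m}$ of the words $x\in S$ satisfy both $g_x(v\mid Z)\ge m^6$ and $|\mathcal{E}(x,v,Z)|>M$.
\end{lemma}

\begin{proof}
Choose all values of all tag functions independently and uniformly. Suppose that the conclusion fails for $S,v,Z$. Then the offending words form more than a fraction $2^{-2m}$ of some fiber $S'$ of $Z$. The subword $x_v$ of an offending word is shared by at most a fraction $2^{-m^6}$ of $S'$. Hence $S'$ contains $s:=2^{m^6-2m}$ offending words with distinct subwords at $v$.

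For each $P\not\ni v$ and each value $y$ of $H^P_v$, list the values of $h^P_v$ whose conditional probability in $S'$, given $H^P_v=y$, exceeds $2^{4m-L}$. The list is empty if $y$ does not occur. Every list has fewer than $2^{L-4m}$ elements. For each of our $s$ words $x$ there are $M$ sets $P$, with distinct labels at $v$, such that $h^P_v(x)$ belongs to the list of $(P,H^P_v(x))$.

We bound the probability that such lists, words, and sets exist. This event does not refer to $S$ or $Z$. Fix $v$ and condition on the tag functions of all other vertices, which determine the maps $H^P_v$. There are at most $2^{2^{m+(m+1)L}}\le2^s$ systems of lists, $2^{Ms}$ choices of words, and $2^{mMs}$ choices of sets. For each choice, $Ms$ independent uniform tags must fall into prescribed lists, which has probability at most $2^{-4mMs}$. The total probability is at most $m\,2^{s+Ms-3mMs}<1$.
\end{proof}

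Fix such tag functions and a set $S$ as in the proposition. Call $x\in S$ \emph{typical} if the following hold for all $P\subseteq Z\subseteq T$ and all $v,v'\in T$ for which they are defined:
\begin{itemize}
\item[(T1)] $g_x(v\mid P)\le2M_v$ and $g_x(H^P\mid P)\le mL+3m$;
\item[(T2)] $g_x(v\mid P,v')\le g_x(v\mid P)+3m$;
\item[(T3)] $g_x(h^P_v\mid Z,H^P_v)\le g_x(h^P_v\mid P,H^P_v)+3m$;
\item[(T4)] if $g_x(v\mid Z)\ge m^6$, then $|\mathcal{E}(x,v,Z)|\le M$.
\end{itemize}
By \eqref{eqn_markov} and Lemma~\ref{lemma_tags}, the fraction of words that are not typical is $O(m^24^m2^{-3m}+m2^m2^{-2m})$. So at least half of $S$ is typical.

\begin{claim}\label{claim_P}
For every typical $x$ there is a set $P\subseteq T$, not containing the root, such that
\begin{equation}\label{eqn_claim}
 g_x(H^P\mid P)\ge dL-7m^2,\qquad g_x(v\mid P,H^P)\ge m^6\quad\text{for every leaf }v\notin P,
\end{equation}
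where $d$ is the number of internal vertices outside $P$.
\end{claim}

\begin{proof}
Put $\varphi:=a^{-1/3}$, so that $\varphi M_v\ge m^6$ for every $v$. Define
\[
 \Phi(P):=g_x(P)-5\varphi\sum_{v\in P}M_v-3m|P|^2 .
\]
By (T2), the mixed second differences of $g_x$ are at most $3m$, while those of $3m|P|^2$ equal $6m$. Hence $\Phi$ is submodular, that is, $\Phi(P\cup Z)+\Phi(P\cap Z)\le\Phi(P)+\Phi(Z)$.

Form a random set $J$ by including each vertex other than the root independently with probability $\varphi$. Form $I\subseteq J$ by keeping each element of $J$ independently with probability $1/2$. Write $J_v:=J\cap\ch(v)$. Let $P$ minimize $\Phi$ among the sets containing $I$, with ties broken by a fixed rule. We show that this $P$ works with positive probability.

\emph{Step 1: the root is not in $P$.} By Chernoff's bound, with probability at least $1-me^{-\varphi a/3}$ we have
\begin{equation}\label{eqn_J}
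 |J_v|\le2\varphi a\qquad\text{for every internal vertex }v .
\end{equation}
In that case (T1) and the chain rule give $\Phi(P)\le\Phi(I)\le g_x(I)\le4k\varphi M$. Therefore
\[
 g_x(P)\le4k\varphi M+5(k+1)\varphi M+3m^3<15k\varphi M\le\log|S| .
\]
A set containing the root determines $x$ and has $g_x=\log|S|$, so the root is not in $P$.

\emph{Step 2: vertices outside $P$ have many children in $J\setminus P$.} For $v\notin P$, the inequality $\Phi(P\cup\{v\})\ge\Phi(P)$ gives
\begin{equation}\label{eqn_spread}
 g_x(v\mid P)\ge5\varphi M_v .
\end{equation}
If $v$ is internal, (T1) bounds the left side by $2|\ch(v)\setminus P|M_v/a$. So $v$ has at least $\varphi a$ children outside $P$. The set $P$ is determined by $I$. Given $I$, these children belong to $J$ independently, each with probability at least $\varphi/2$. By Chernoff's bound, with probability at least $1-m\exp(-a^{1/3}/16)$,
\begin{equation}\label{eqn_free_children}
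 |J_v\setminus P|\ge a^{1/3}/4\qquad\text{for every internal vertex }v\notin P .
\end{equation}

\emph{Step 3: a superset of $P$ that does not depend on $I\cap\ch(v)$.} For an internal vertex $v\notin I$, consider the sets that contain $I\cup J_v$ and do not contain $v$. They are closed under unions and intersections, so $\Phi$ has a largest minimizer $Z_v$ among them. The set $Z_v$ is determined by $J$ and $I\setminus\ch(v)$.

Suppose that $v\notin P$. We use the monotonicity argument of \citet{Topkis78}. Since $P\cap Z_v\supseteq I$, we have $\Phi(P\cap Z_v)\ge\Phi(P)$. Submodularity then gives $\Phi(P\cup Z_v)\le\Phi(Z_v)$, and so $P\subseteq Z_v$. Moreover, under \eqref{eqn_J},
\[
 \Phi(Z_v)\le\Phi(P\cup J_v)\le\Phi(P)+4\varphi M_v\le\Phi(Z_v\cup\{v\})+4\varphi M_v ,
\]
where the middle inequality uses (T1). It follows that $g_x(v\mid Z_v)\ge\varphi M_v\ge m^6$. By (T4), $|\mathcal{E}(x,v,Z_v)|\le M$.

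\emph{Step 4: $P$ is not poor.} Suppose that \eqref{eqn_J} and \eqref{eqn_free_children} hold and that $P$ is poor for $(x,v,Z_v)$ for some internal $v\notin P$. Then $\mathcal{E}(x,v,Z_v)$ has at most $M$ members, and one of them, $E=P\cap\ch(v)$, satisfies
\[
 |J_v\setminus E|\ge a^{1/3}/4\qquad\text{and}\qquad I\cap\ch(v)\subseteq E .
\]
Condition on $J$ and $I\setminus\ch(v)$. This fixes $\mathcal{E}(x,v,Z_v)$ and leaves $I\cap\ch(v)$ a uniform subset of $J_v$. So for each $v$ the event has probability at most $M2^{-a^{1/3}/4}$.

The failure probabilities in Steps 1, 2, and 4 add up to less than one. Take an outcome that avoids them all. For every internal $v\notin P$, the set $P\subseteq Z_v$ is not poor for $(x,v,Z_v)$, and (T3) gives $g_x(h^P_v\mid P,H^P_v)\ge L-7m$. Summing over $v$ proves the first bound in \eqref{eqn_claim}. For a leaf $v\notin P$, \eqref{eqn_spread} and (T1) give
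\[
 g_x(v\mid P,H^P)\ge g_x(v\mid P)-g_x(H^P\mid P)\ge5m^6-mL-3m\ge m^6 . \qedhere
\]
\end{proof}

We return to the proposition. By the pigeonhole principle, one set $P$ satisfies Claim~\ref{claim_P} for a fraction at least $2^{-m-1}$ of the words of $S$. Call such a word \emph{good} if such words form a fraction at least $2^{-m-2}$ of its fiber under $(P,H^P)$. Good words form a fraction at least $2^{-m-2}$ of $S$, and hence of some fiber $S'$ of $P$.

Let $\mathcal{A}\subseteq\Lambda^{bd}$ be the set of values of $H^P$ on the good words of $S'$. By \eqref{eqn_claim}, each of these values is taken on at most a fraction $2^{7m^2-dL}$ of $S'$. So $\mathcal{A}$ has density at least $2^{-8m^2}$ in $\Lambda^{bd}$.

Let $z$ be uniform in $\Lambda^{bd}$, and let $\delta(z)$ be its Hamming distance to $\mathcal{A}$. By the bounded differences inequality \citep{McDiarmid89}, $\delta(z)$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/(bd)}$. Applying this in both directions yields $\Pr(\delta(z)=0)\Pr(\delta(z)\ge r)\le e^{-r^2/(bd)}$. Thus
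\[
 \Pr\Big(\delta(z)\ge\frac{b}{2Q}\Big)\le2^{8m^2}\exp\Big(-\frac{m^3}{4Q^2}\Big)<\frac1{|W|}.
\]
Consequently there is a $z$ such that, for every $p\in W$, the vector $z+(e_p,\dots,e_p)$ differs from some $y^p\in\mathcal{A}$ in fewer than $b/(2Q)$ coordinates.

Choose good words $x^p\in S'$ with $H^P(x^p)=y^p$, one at a time, so that any two differ at every leaf outside $P$. This is possible because good words form a fraction at least $2^{-m-2}$ of the relevant fiber of $(P,H^P)$, while by \eqref{eqn_claim} the earlier choices exclude at most a fraction $|W|\,m\,2^{-m^6}$ of it.

Let $p\ne q$. At each internal vertex $v\notin P$, the difference $h^P_v(x^q)-h^P_v(x^p)$ equals $e_q-e_p$ in all but fewer than $b/Q$ coordinates. In particular $x^p_v\ne x^q_v$. Hence $x^p$ and $x^q$ agree exactly at the vertices of $P$. They are distinct because the root is not in $P$, and their label at each internal $v\notin P$ is $P\cap\ch(v)$. So \eqref{eqn_link} holds, and $(x^p,x^q)$ is a link of type $(p,q)$. \hfill$\blacksquare$

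\bigskip\noindent\textbf{Proof of Theorem~\ref{theo_trichotomy}.}
For (i), order $W$ as in \eqref{eqn_free}. For each pair $i<j$ in $\{1,\dots,n\}$, independently copy the forward and backward dissimilarities of a uniformly chosen pair of $W$. The resulting network is quasi-metric. By a greedy choice, every set of $s\geq|W|$ nodes has $\Omega(s^2)$ subsets of size $|W|$ no two of which share a pair. These are exact copies of $W$ independently, each with probability bounded below by a constant. The expected number of $s$-sets without an exact copy is therefore at most $n^se^{-\Omega(s^2)}$, which is less than one for $s=\lceil C\log n\rceil$ with $C$ large.

The upper bound in (ii) is Theorem~\ref{theo_unavoidable}. For the lower bounds in (ii) and (iii) we separate the scales, treat one scale, and combine the results by means of weights. This scheme is that of \citet{BLMN05}, and the first lemma uses the random fragmentation of \citet{MN07} and \citet{NT12}.

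\begin{lemma}\label{lemma_scales}
Let $0<\kappa<1/16$. Every quasi-metric network with $n$ nodes has a subnetwork $Y$ with at least $n^{1/\log(1/\kappa)}$ nodes whose nonzero round trips lie in $\bigcup_{j\in\mathbb{Z}}[r_j/4,2r_j]$, where $r_j=r_0\kappa^j$ for some $r_0>0$.
\end{lemma}

\begin{proof}
Let $B(x,r)$ be the closed ball of the metric $\rho$. Put $r_0=\kappa^U$ with $U$ uniform in $[0,1]$, and for each $j$ order the nodes uniformly at random, all independently. Keep $x$ if, for every $j$, the first node of $B(x,r_j/2)$ in the $j$th order lies in $B(x,r_{j+1})$. If two kept nodes have round trip less than $r_j/4$, then the first node of each ball belongs to the other ball. These first nodes coincide, so the round trip is at most $2r_{j+1}$.

Given $U$, the node $x$ is kept with probability $\pi_x=\prod_j|B(x,r_{j+1})|/|B(x,r_j/2)|$. The jumps of $r\mapsto\log|B(x,r)|$ add up to $\log n$, and each of them occurs in $\bigcup_j(r_{j+1},r_j/2]$ with probability $1-1/\log(1/\kappa)$. By Jensen's inequality, the mean of $\pi_x$ is at least $n^{-1+1/\log(1/\kappa)}$. Summing over $x$ proves the lemma.
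\end{proof}

On such a subnetwork, $\rho\le2r_j$ is an equivalence relation, because $4r_j<r_{j-1}/4$. We call its classes the \emph{$j$-classes}. If we choose a representative in each $(j+1)$-class, then replacing two nodes by their representatives changes their dissimilarity by at most $4r_{j+1}$.

The \emph{round defect} of a network is its diameter minus its minimum round trip. The \emph{free defect} is the minimum, over all orders, of the largest among $\alpha'-2\alpha$, $\beta'-2\beta$, $\alpha'-\alpha-\beta$, and $\beta'-\alpha-\beta$. We replace negative values by zero and assign zero to single nodes. Both defects vanish on two-node networks and do not increase on subnetworks. They change by at most $3\delta$ when the dissimilarities change by at most $\delta$.

\begin{lemma}\label{lemma_one_scale}
For every $0<\eta<1$ there is $0<c<1$ such that every quasi-metric network with $s$ nodes and diameter at most $1$ has
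\begin{itemize}
\item[(a)] a subnetwork with at least $s^c$ nodes and round defect at most $\eta$;
\item[(b)] a subnetwork with at least $2^{c(\log s)^c}$ nodes and free defect at most $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Two-node subnetworks cover bounded values of $s$ once $c$ is small, so let $s$ be large.

(a) Let $\Delta$ be the diameter. Join two distinct nodes if their round trip is less than $\Delta-\eta$. If all degrees are at most $\sqrt s$, there is an independent set with at least $\sqrt s/2$ nodes, and its round defect is at most $\eta$. Otherwise some node $z$ has more than $\sqrt s$ neighbors. Sort these neighbors $x$ into $\lceil2/\eta\rceil$ groups within which $A_X(x,z)$ varies by at most $\eta/2$. For $x,x'$ in one group,
\[
 A_X(x,x')\le A_X(x,z)+A_X(z,x')\le\rho(x',z)+\eta/2<\Delta-\eta/2 .
\]
Repeat the argument on the largest group. There are at most $2/\eta$ repetitions, and each replaces $s$ by $\Omega(\sqrt s)$.

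(b) Fix an order. The four conditions in \eqref{eqn_free} correspond to the following triangle inequalities for nodes $x<y<z$:
\begin{align*}
 A_X(x,z)&\le A_X(x,y)+A_X(y,z), & A_X(z,x)&\le A_X(z,y)+A_X(y,x),\\
 A_X(x,y)&\le A_X(x,z)+A_X(z,y), & A_X(y,x)&\le A_X(y,z)+A_X(z,x).
\end{align*}
Each of them involves each of the three pairs once. Suppose that one condition fails by more than $\eta$. For each of its three terms, collect the pairs whose dissimilarity in the relevant direction is within $\eta/3$ of the relevant extreme value. We obtain graphs $R_1,R_2,R_3$ such that no $x<y<z$ has $xy\in R_1$, $yz\in R_2$, and $xz\in R_3$. We show that some set of $2^{\Omega(\sqrt{\log s})}$ nodes is independent in one of these graphs. Passing to this set shortens $[\alpha,\alpha']$ or $[\beta,\beta']$ by at least $\eta/3$. This can happen at most $6/\eta$ times, so (b) follows.

We use the argument of \citet{EH89}. A single node is \emph{split of depth $0$}. A disjoint union of two split sets of depth $i-1$ is \emph{split of depth $i$} if one of the three graphs has no edge between them. Let $t\ge1$ be an integer and $\delta=2^{-t}$. We claim that, for $i\le t$, every set of $s'\ge(16/\delta)^i$ nodes contains a split set of depth $i$.

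For $i\ge1$, cut the set into consecutive intervals $U_1,U_2,U_3$, each of size at least $s'/4$. If a node of $U_2$ has at least $\delta|U_1|$ neighbors in $U_1$ under $R_1$ and at least $\delta|U_3|$ neighbors in $U_3$ under $R_2$, then $R_3$ has no edge between these two neighborhoods. Otherwise, half of the nodes of $U_2$ fail the same one of the two conditions. In either case there are an index $l$ and disjoint sets $V,V'$ of size at least $\delta s'/8$ such that every node of $V$ has at most $\delta|V'|$ neighbors in $V'$ under $R_l$. By induction, choose a split set of depth $i-1$ in $V$. Its $2^{i-1}$ nodes have at most $|V'|/2$ such neighbors in total, so the rest of $V'$ contains another split set of depth $i-1$. This proves the claim.

Hence $s\ge2^{t(t+4)}$ gives a split set with $2^t$ nodes. At each union one of the three independence numbers adds up and the other two do not decrease. By induction, their product is at least $2^t$, so one of them is at least $2^{t/3}$.
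\end{proof}

\begin{lemma}\label{lemma_weights}
Let $0<\theta\le1/6$. Suppose that a family of subsets of a finite set includes all sets with at most two elements, and that every subset with $s$ elements contains a member with at least $s^{6\theta}$ elements. Then, for any positive weights $w_i$, some member $I$ satisfies $\sum_{i\in I}w_i^\theta\ge(\sum_iw_i)^\theta$.
\end{lemma}

\begin{proof}
We may assume that there are at least two weights, that $w_1\ge w_2\ge\cdots$, and that they add up to one. If $w_s\ge s^{-2}$ for some $s\ge2$, take a member with at least $s^{6\theta}$ elements among the first $s$. Otherwise $\sigma:=1-w_1$ is less than $\pi^2/6-1<2/3$, and $\sigma\le\int_0^\infty\min(w_2,t^{-2})\,dt=2\sqrt{w_2}$. Then $w_1^\theta+w_2^\theta\ge1-\sigma+(\sigma/2)^{1/3}\ge1$.
\end{proof}

We complete the proof of Theorem~\ref{theo_trichotomy}. Use the free defect in case (ii) and the round defect in case (iii), so that the defect of $W$ is positive. There are $\epsilon_0>0$ and $0<\gamma\le1$ such that, for every $\epsilon_0$-copy $Z$ of $W$, both the defect of $Z$ and $\mrt(Z)$ are at least $\gamma\diam(Z)$. Put $\eta=\kappa=\gamma/128$. Take $Y$ from Lemma~\ref{lemma_scales} and $c$ from Lemma~\ref{lemma_one_scale}. Let $6\theta=c(\log n)^{c-1}$ in case (ii) and $6\theta=c$ in case (iii). In both cases, for $s\le n$, Lemma~\ref{lemma_one_scale} provides at least $s^{6\theta}$ nodes.

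Inside each $j$-class, weight the representatives of the $(j+1)$-classes by the sizes of their classes. These representatives have diameter at most $2r_j$. By Lemmas~\ref{lemma_one_scale} and~\ref{lemma_weights}, we can select a set of them that has defect at most $2\eta r_j$ and satisfies the weighted inequality. Discard the $(j+1)$-classes that are not selected, and do so for all $j$. By induction from the single nodes upward, the remaining set $Y'$ has at least $|Y|^\theta$ nodes. After decreasing $c$, this is the required size in both cases.

Suppose that $Y'$ contains an $\epsilon_0$-copy $Z$. Let $j$ be the largest index for which $Z$ lies in one $j$-class. Some round trip in $Z$ is at least $r_j/4$, so $\diam(Z)\ge r_j/8$. Therefore $\mrt(Z)\ge\gamma r_j/8>2r_{j+1}$, and the nodes of $Z$ lie in distinct selected $(j+1)$-classes. Comparing $Z$ with its representatives shows that its defect is at most $2\eta r_j+12\kappa r_j<\gamma r_j/8$. This contradicts the choice of $\gamma$. \hfill$\blacksquare$

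\bigskip\noindent\textbf{Proof of Theorem~\ref{theo_agreement}.}
For (i), choose a round pattern $W$ and nodes $p\ne q$ with $u^\R_W(p,q)>2D\,u_W(p,q)$. Let $\Delta=\diam(W)$, so that $u_W(p,q)<\Delta/(2D)$. Let $Y$ be any subnetwork of the network in Theorem~\ref{theo_unavoidable} with at least the size stated there. Every round trip between distinct nodes of $Y$ is at least $\Delta$, so $u^\R_Y\ge\Delta/2$ on distinct nodes. An exact copy of $W$ in $Y$ is a dissimilarity-reducing map $\phi:W\to Y$. By (A2), $u_Y(\phi(p),\phi(q))<\Delta/(2D)$. Hence $u^\R_Y\le D\,u_Y$ fails.

For (ii), write $\Gamma=\Gamma(\cH)$ and let $C$ be the stability constant. Apply Lemma~\ref{lemma_scales} with $\kappa=1/(64C\Gamma)$. Let $x,x'\in Y$ have round trip in $[r_j/4,2r_j]$. Let $\phi$ send each node of $Y$ to the representative of its $(j+1)$-class, so that $\phi(x)\ne\phi(x')$.

On the representatives, $A':=\min(A_Y,r_j/4)$ is a quasi-metric whose nonzero round trips are at least $r_j/4$. It is therefore round, and its reciprocal ultrametric is at least $r_j/8$ on distinct nodes. So the output of $\cH$ for $A'$ is at least $r_j/(8\Gamma)$ on distinct nodes. Define $A'':=\max(A'-4r_{j+1},\sigma)$ off the diagonal, where $\sigma:=\min(\sep(Y),r_j/4)$. Then $A''$ differs from $A'$ by at most $4r_{j+1}$, and $\phi$ is dissimilarity reducing from $A_Y$ to $A''$. By (A2) and stability,
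\[
 u_Y(x,x')\ge\frac{r_j}{8\Gamma}-4C\kappa r_j=\frac{r_j}{16\Gamma}.
\]
Since $u^\R_Y(x,x')\le\rho(x,x')\le2r_j$, we conclude that $u^\R_Y\le32\Gamma u_Y$. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Corollary~\ref{cor_extremes}.}
For the upper bound, apply Theorem~\ref{theo_unavoidable} to the directed cycle of diameter $\Delta=\lfloor2D\rfloor+1$, with $k=\lfloor2D\rfloor$. In every subnetwork $Y$ of the stated size, $u^\R_Y\ge\Delta/2>D$ on distinct nodes, while $u^\NR_Y\le1$ on a copy of the cycle.

For the lower bound we grow regions as in \citet{Seymour95}. Put $s=\lceil D/2\rceil-1$ and $\theta=(\log n)^{-1/s}$. Given a set $Z$ of at least two nodes, choose $p,q\in Z$ with $A_X(p,q)=\diam(Z)$, and let $\tau=\diam(Z)/D$. Since $2s<D$, the sets $\{z\in Z:A_X(p,z)\le s\tau\}$ and $\{z\in Z:A_X(z,q)\le s\tau\}$ are disjoint. Assume that the first has at most $|Z|/2$ nodes; the other case follows by reversing all directions.

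Let $B_i=\{z\in Z:A_X(p,z)\le i\tau\}$ and $l_i=\log(|Z|/|B_i|)$. Then $l_0\le\log n$ and $l_s\ge1$, so $\theta l_i\le l_{i+1}$ for some $0\le i<s$. Put $Z_1=B_i$ and $Z_2=Z\setminus B_{i+1}$. Both sets are nonempty, every dissimilarity from $Z_1$ to $Z_2$ exceeds $\tau$, and
\[
 |Z_1|^\theta+|Z_2|^\theta\ge|Z|^\theta\big(2^{-l_{i+1}}+(1-2^{-l_{i+1}})\big)=|Z|^\theta .
\]
Start with the whole network and recurse on $Z_1$ and $Z_2$ until single nodes remain. They form a set $Y$ with at least $n^\theta$ nodes.

Consider a loop in $Y$ through $x\ne x'$, and let $Z$ be the smallest set of the recursion that contains it. The loop passes between $Z_1$ and $Z_2$ in both directions, so its cost exceeds $\diam(Z)/D\ge u^\R_Y(x,x')/D$. Hence $u^\R_Y\le D\,u^\NR_Y$. \hfill$\blacksquare$

\end{document}
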